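# Optimal Deterministic Trade-offs for $k$-Center with Outliers and Effective Diameter in Sliding Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known deterministic sliding window algorithms for metric $k$-center with $z$ outliers use memory at least linear in $z$, even when they may discard extra points. If a constant fraction of the data is noise, they save nothing over storing the window. We determine the memory needed in this regime. Let $N$ be the window length, fix $k$, and allow a small constant fraction of extra outliers. Then the optimal deterministic memory for approximation ratio $c\ge2$ is $N^{1/\lfloor c/2\rfloor}$, up to polylogarithmic factors. For the effective diameter it is $N^{1/\lfloor (c+3)/4\rfloor}$. Both upper bounds come from one summary, which works in every metric space and has no dependence on the aspect ratio or the doubling dimension. It is built by a hierarchy of committee elections in which the stream points are the voters. For windows much longer than $z$, with $k\ge 2$ and $(1+\lambda)z$ outliers, we show that the dependence on $z$ is $z^{\Theta(1/c)}$.

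## 1 Introduction

An algorithm in the *sliding window setting* reads an unbounded stream and answers questions about the window $W$ of the $N$ latest items, using memory much smaller than $N$ [10]. When the items are points of a metric space, two basic questions are how well $W$ can be clustered and how spread out it is.

On noisy data, both questions need robust formulations. The *$k$-center problem with $z$ outliers* [5] asks for $k$ balls of minimum common radius that cover all but $z$ points. The *$\alpha$-effective diameter* [19] is the $\alpha$-quantile of the pairwise distances.

Pellizzoni, Pietracaprina and Pucci [20] gave deterministic sliding window algorithms for both problems. They observed that a little slack in the counts saves memory: with $(1+\lambda)z$ outliers in place of $z$, their bound drops from about $z(k+z)$ to about $k+z$. If one percent of the data is noise, however, this is still linear in $N$. Their effective diameter algorithm needs memory exponential in the doubling dimension, so in a general metric it may also store the whole window.

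We ask how much memory this slack can save. In particular, can a deterministic algorithm tolerate far more outliers than it can store? We show that it can, and we find the exact price in approximation ratio.

### 1.1 Related Work

Let $\Delta=d_{\max}/d_{\min}$ be the ratio between the largest and the smallest nonzero distance in the stream. For $k$-center without outliers, a $(6+\varepsilon)$-approximation in sliding windows was given in [9] and recently improved to $4+\varepsilon$ in [14].

With outliers, the algorithm of [20] has constant ratio, leaves $(1+\lambda)z$ points uncovered, and uses memory $O((k+z)\log\Delta\log_{1+\lambda}N)$. Without slack, a $(6+\varepsilon)$-approximation in memory $O((k+z)z\varepsilon^{-1}\log\Delta)$ is due to Bulboaca, Jamalabadi and Schwiegelshohn, as reported in [14]. In doubling dimension $D$, ratio $1+\varepsilon$ is achievable in memory $O(kz\varepsilon^{-D}\log\Delta)$ [12], with a matching lower bound [11]. All these bounds are at least linear in $z$. Random sampling reduces the memory when slack is allowed [6], but its guarantee assumes a stream that is independent of the random choices.

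The effective diameter algorithm of [20] needs a value $\eta$ that bounds from below the ratio between the effective diameter and the diameter. For accuracy $1+\varepsilon$, its memory contains a factor $(O(1)/(\varepsilon\eta))^{D}$.

The closest results to ours concern offline deterministic algorithms that make few distance queries. For $1$-center with a constant fraction of outliers, Narayanan [18] obtains ratio $2h$ with $O(N^{1+1/h})$ queries. He proves a matching lower bound using an adversary of Chang [4]. His recursion also adds $2$ to the ratio at each level, but every level rereads the input. An algorithm that holds $s$ points learns at most $sN$ distances, so the threshold in our $k$-center lower bound is essentially the one of [4, 18]. For the average distance, the optimal query trade-off was found in [2, 13]. The construction of [13] also rules out ratios below $2h+2$ for the effective diameter in memory $o(N^{1/h})$. We raise this threshold to the optimal $4h+1$.

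Our algorithm uses three known ideas. The first is the hierarchical processing of a stream, as in [15], where each level multiplies the ratio by a constant. The second is the existence of approximately stable committees [17], a notion studied for metric preferences in [8]. The third is deterministic sampling by repeated halving [1, 7].

### 1.2 Our Contribution

Let $h\ge1$ be an integer and $\lambda\in(0,1)$. The notation $\tilde O$ hides factors polylogarithmic in $N$. All algorithms are deterministic and work in arbitrary metric spaces. We prove the following results.

- A summary of $\tilde O((kh/\lambda)^7N^{1/h})$ words that, for any $z$ given at query time, returns $k$ centers covering all but $z+\lambda N$ window points within $2h$ times the optimal radius (Theorem 1).
- An algorithm that leaves only $(1+\lambda)z$ points uncovered, has ratio arbitrarily close to $8h+2$, and uses memory proportional to $z^{1/h}$ and polylogarithmic in $N$ (Theorem 2).
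- A $(4h-3)$-approximation of the effective diameter, with slack $\lambda$ in the quantile, from the first summary. It needs no parameter $\eta$ (Theorem 4).
- Lower bounds of $\Omega(N^{1/h}/h)$ stored points for any ratio below $2h+2$ for $k$-center with a constant fraction of outliers (Theorem 3), and for any ratio below $4h+1$ for the effective diameter (Theorem 5).

For fixed $k$, a fixed fraction of noise and a small fixed slack, the optimal ratios are therefore as follows.

| Memory | $k$-center with outliers | Effective diameter |
|---|---|---|
| $\tilde O(N^{1/2})$ | $4$ | $5$ |
| $\tilde O(N^{1/3})$ | $6$ | $9$ |
| $\tilde O(N^{1/h})$, fixed $h\ge2$ | $2h$ | $4h-3$ |
| $\mathrm{polylog}\,N$ | $\Theta(\log N/\log\log N)$ | $\Theta(\log N/\log\log N)$ |

These are results about memory. Our running times are exponential in $kh/\lambda$, so the algorithms are not practical replacements for those of [20].

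### 1.3 Organization of the Paper

Section 2 defines the model and presents two tools. Section 3 builds the summary and treats $k$-center with outliers. Section 4 treats the effective diameter. Section 5 lists open problems.

## 2 Preliminaries

Stream points come from a metric space with distance $\mathrm{dist}(\cdot,\cdot)$. Repeated arrivals of one point count as different elements of $W$. Queries are made once at least $N$ points have arrived.

We use the standard distance oracle model [9, 14, 16]. When a point arrives, the algorithm may learn the distances among that point and the points it currently *holds*. It then discards any points it wishes and loses access to them. Our upper bounds count all memory, in words that store a point, a distance, a timestamp or a counter. Our lower bounds count only the points held between steps, and allow unlimited other memory.

### 2.1 Definition of the Problems

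Let $r^*_{k,z}(W)$ be the least $r$ such that some $k$ points of $W$ cover all but $z$ points of $W$ within distance $r$. An optimal solution partitions the covered points into *optimal clusters* $C_1,\dots,C_k$, each of diameter at most $2r^*_{k,z}(W)$. A *$(c,z')$-solution* is a set $X\subseteq W$ of at most $k$ centers such that at most $z'$ points of $W$ are farther than $c\,r^*_{k,z}(W)$ from $X$.

For $\alpha\in(0,1)$, the effective diameter $\Delta_W^\alpha$ is the least $d$ such that at least $\alpha N^2$ ordered pairs in $W\times W$ are within distance $d$. For $\lambda<\alpha$, a *$(c,\lambda)$-estimate* of it is a number $\hat d$ with
$$\Delta_W^{\alpha-\lambda}\le \hat d\le c\,\Delta_W^{\alpha}.$$

### 2.2 Committees and Samples

Fix $\varepsilon\in(0,1/2]$ and let $q=\lceil 32/\varepsilon\rceil$. A *ballot* over $m$ candidates is a vector $v\in[0,\infty]^m$, in which smaller values are better. A ballot *prefers* a candidate $a$ to a set $K$ if $v(x)>v(a)$ for every $x\in K$.

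**Lemma 1** (Jiang, Munagala and Wang [17]). *For every nonempty finite multiset of ballots, there is a nonempty set $K$ of at most $q$ candidates such that each candidate is preferred to $K$ by at most an $\varepsilon$ fraction of the ballots.*

This is a special case of [17, Theorem 1]. For $n$ voters with monotone preferences over committees, ties allowed, that theorem gives a committee $K$ of size at most $q$ such that fewer than $32|K'|n/q$ voters strictly prefer any nonempty committee $K'$ to $K$. We rank committees by $\min_{x\in K}v(x)$ and take $|K'|=1$. If $K$ is empty, we add any candidate.

A *test* is a conjunction of at most $q$ conditions, each of the form $v(x)>v(y)$ or $v(x)>\tau$ with $\tau\in\mathbb R$. An *$\varepsilon$-sample* of a multiset $V$ of ballots is a sub-multiset $\Sigma$ such that, for every test, the fractions of $V$ and of $\Sigma$ that pass it differ by at most $\varepsilon$. The next lemma applies the technique of [1, 7].

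**Lemma 2.** *Let $L$ be a power of two, and let $L$, $m$ and $1/\varepsilon$ be at most polynomial in $N$. An $\varepsilon$-sample of size $\tilde O(\varepsilon^{-3})$ of a sequence of $L$ ballots can be computed deterministically in one pass, using $\tilde O(\varepsilon^{-3}m)$ words.*

*Proof.* Let $\mu=\varepsilon/\log_2(2L)$. On any $2\sigma$ ballots, the tests define at most $T=(m(2\sigma+1)+m^2+1)^q$ different subsets. Choose a power of two $\sigma=O(q\mu^{-2}\log(qm/\mu))$ such that $2Te^{-2\mu^2\sigma}<1$. If $L\le\sigma$, keep all ballots.

Given $2\sigma$ ballots, pair them and keep one random ballot from each pair. By Hoeffding's inequality, the fraction passing a fixed test changes by more than $\mu$ with probability at most $2e^{-2\mu^2\sigma}$. Hence some choice changes every fraction by at most $\mu$. The method of conditional expectations finds such a choice in $O(\sigma m)$ words, by enumerating the tests.

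Cut the sequence into groups of $\sigma$ ballots, each of rank $0$. Whenever two groups have the same rank, merge them and halve the result as above, obtaining a group of the next rank. At most $O(\log (2L))$ groups exist at any time, and one remains at the end. By induction, a group of rank $i$ has error at most $i\mu$ with respect to the ballots it replaces. The final error is thus at most $\varepsilon$. ∎

## 3 $k$-Center with $z$ Outliers

Subsection 3.1 builds the hierarchy of elections, and Subsection 3.2 extracts a solution from it. Subsection 3.3 handles windows much longer than $z$. Subsection 3.4 proves the lower bound.

### 3.1 Construction of the Hierarchy

#### 3.1.1 Algorithm

If representatives are repeatedly clustered among themselves, each level multiplies their error. We avoid this by letting the original stream points choose the representatives at every level. A point votes once per level, on arrival, and only on the candidates already available.

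The construction has integer parameters $h\ge2$ and $M$, and an accuracy $\varepsilon\le1/h$ with $\varepsilon M\ge1$. Let $L_h$ be the largest power of two not exceeding $\varepsilon M$. Let $b$ be the smallest power of two that is at least $\max\{1/\varepsilon,M^{1/h}\}$. For $0\le j<h$, put
$$L_j=\max\{1,\;L_h/b^{h-j}\}.$$
Then $L_0=1$ and, for $1\le j\le h$,
$$L_{j-1}\text{ divides }L_j,\qquad L_j\le bL_{j-1},\qquad L_{j-1}-1\le\varepsilon L_j. \tag{1}$$

For each $j$, cut the stream into consecutive *$j$-epochs* of $L_j$ points. For $j\le h-1$, each $j$-epoch $E$ elects a *committee* $K(E)\subseteq E$ when it ends. The committee of a $0$-epoch is its only point.

For $j\ge1$, the *candidates* of a $j$-epoch $E$ are the members of the committees of the $(j-1)$-epochs inside $E$. There are at most $qb$ of them, and we reserve their coordinates in advance. The ballot of $p\in E$ at level $j$ is
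$$v^j_p(x)=\begin{cases}\mathrm{dist}(p,x)&\text{if the $(j-1)$-epoch of $x$ ends at or before $p$,}\\ \infty&\text{otherwise.}\end{cases}$$
Unused coordinates are also $\infty$. Each arriving point is processed as follows.

> **Algorithm 1:** UPDATE$(p)$
>
> Set $K(\{p\})=\{p\}$. Then, for $j=1,\dots,h-1$ in this order, with $E$ the $j$-epoch of $p$:
>
> 1. If $p$ ends a $(j-1)$-epoch $E'$, store the points of $K(E')$ as candidates of $E$.
> 2. Compute $v_p^j$ and feed it to an instance of Lemma 2 for $E$.
> 3. If $p$ ends $E$, let $\Sigma(E)$ be the resulting sample. Find a set $K(E)$ of candidates of $E$ that satisfies Lemma 1 for $\Sigma(E)$, by exhaustive search. Release the other candidates of this level, and release $\Sigma(E)$ unless it is needed below.

We call the $(h-1)$-epochs *blocks*, and the members of their committees *delegates*.

#### 3.1.2 Analysis

By Lemma 2, the hierarchy uses $\tilde O(h\varepsilon^{-3}qb)=\tilde O(\varepsilon^{-5}b)$ words. Since $M<2L_h/\varepsilon\le 2bL_{h-1}/\varepsilon$, any $O(M)$ consecutive points produce $O(b/\varepsilon)$ blocks and $O(b/\varepsilon^2)$ delegates.

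For a point $p$ in a completed $j$-epoch $E$, define
$$\ell_0(p)=0,\qquad \ell_j(p)=\min_{x\in K(E)}v_p^j(x)\quad(1\le j\le h-1).$$
If $\ell_j(p)$ is finite, it is the true distance from $p$ to some member of $K(E)$. The following lemma is the key step. It holds for every set $C$ at once, which is why no guess of the radius is needed.

**Lemma 3.** *Let $C$ be any set of stream points of diameter at most $\delta$. Let $E$ be a completed $j$-epoch, with $0\le j\le h-1$. Then at most $3j\varepsilon L_j$ points $p\in C\cap E$ have $\ell_j(p)>j\delta$.*

*Proof.* We use induction on $j$. The case $j=0$ is trivial. For $j\ge1$, call $p\in C\cap E$ *served* if $\ell_{j-1}(p)\le(j-1)\delta$. Summing the inductive bound over the $(j-1)$-epochs of $E$ shows that at most $3(j-1)\varepsilon L_j$ points of $C\cap E$ are not served. If no point is served, we are done.

Otherwise, let $p^*$ be the earliest served point and let $E^*$ be its $(j-1)$-epoch. Some $a\in K(E^*)$ is within $(j-1)\delta$ of $p^*$. This $a$ is a candidate of $E$, and it is within $j\delta$ of every point of $C$. Split the points $p\in C\cap E$ with $\ell_j(p)>j\delta$ into three classes.

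- The points that precede $p^*$ are not served, so there are at most $3(j-1)\varepsilon L_j$ of them.
- The points from $p^*$ up to, but excluding, the last point of $E^*$ number at most $L_{j-1}-1\le\varepsilon L_j$, by (1).
- Each remaining point has $v_p^j(a)=\mathrm{dist}(p,a)\le j\delta<\ell_j(p)$, so its ballot prefers $a$ to $K(E)$. This preference is a test, passed by at most an $\varepsilon$ fraction of $\Sigma(E)$. Hence at most $2\varepsilon L_j$ ballots of $E$ pass it.

The three bounds sum to $3j\varepsilon L_j$. ∎

**Lemma 4.** *Let $C$ have diameter at most $\delta$, and let $G$ be a union of completed blocks with $|G|\le M$.*

1. *All but at most $3(h-1)\varepsilon M$ points $p\in C\cap G$ have $\ell_{h-1}(p)\le(h-1)\delta$.*
2. *If $G\neq\emptyset$, some block of $G$ has a delegate $x$ with the following property. All but at most $(3h-2)\varepsilon M$ points of $C\cap G$ arrive after that block and lie within $h\delta$ of $x$.*

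*Proof.* Part 1 follows by summing Lemma 3 over the blocks of $G$. If no point of $C\cap G$ has $\ell_{h-1}(p)\le(h-1)\delta$, any delegate satisfies Part 2. Otherwise, take the earliest such point $p^*$, and a delegate $x$ of its block within $(h-1)\delta$ of it. All of $C$ is within $h\delta$ of $x$. At most $3(h-1)\varepsilon M$ points of $C\cap G$ precede $p^*$, and the block of $p^*$ has at most $\varepsilon M$ points. ∎

### 3.2 Computation of the Solution from the Summary

Run the hierarchy with $M=N$ and $\varepsilon=\lambda/(9kh)$. Call the $h$-epochs *panels*. For a point $p$ and a delegate $x$, put $u_p(x)=\mathrm{dist}(p,x)$ if the block of $x$ ends at or before $p$, and $u_p(x)=\infty$ otherwise. The *summary* consists of the hierarchy and two further components.

- For each block $B$ that ended in the last $2N$ steps, it stores $K(B)$ and the sample $\Sigma(B)$ restricted to the coordinates of $K(B)$. These samples are used only in Section 4.
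- For each panel $F$, it computes an $\varepsilon$-sample $\Sigma(F)$ of the ballots $u_p$, $p\in F$. The coordinates are the delegates of the blocks that end during $F$ or in the $N$ steps before $F$. The sample is kept for $N$ steps after $F$ ends.

The first component takes $\tilde O(\varepsilon^{-5}b)$ words. The second consists of $O(1/\varepsilon)$ samples with $O(b/\varepsilon^2)$ coordinates each, so it takes $\tilde O(\varepsilon^{-6}b)$ words. Since $b\le2N^{1/h}/\varepsilon$, the summary takes $\tilde O(\varepsilon^{-7}N^{1/h})$ words.

At query time, let $W'$ be the union of the completed panels contained in $W$. It is nonempty because $N\ge 2L_h$, and
$$|W\setminus W'|\le2\varepsilon N. \tag{2}$$
Let $Y\subseteq W$ be the set of delegates of the blocks in $W'$. For $X\subseteq Y$ with $1\le|X|\le k$ and for $\rho\ge0$, define
$$U(X,\rho)=\bigl|\{p\in W':u_p(x)>\rho\text{ for all }x\in X\}\bigr|.$$

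Fix a panel $F\subseteq W'$. Each $x\in X$ is either a coordinate of the ballots of $F$, or is elected after $F$ and has $u_p(x)=\infty$ throughout $F$. Since $k\le q$, the condition defining $U$ is therefore a test on the ballots of $F$. Multiplying the fraction of $\Sigma(F)$ that passes it by $|F|$, and summing over $F$, gives an estimate $\tilde U$ with
$$|\tilde U(X,\rho)-U(X,\rho)|\le\varepsilon N. \tag{3}$$

Given $z$, the algorithm finds the least $\rho\ge0$ for which some $X$ satisfies
$$\tilde U(X,\rho)\le z+3kh\varepsilon N, \tag{4}$$
and returns that $X$. It suffices to try $\rho=0$ and the finite entries of the stored ballots.

**Theorem 1.** *For all $k,h\ge1$ and $\lambda\in(0,1)$, a deterministic sliding window algorithm with $\tilde O((kh/\lambda)^7N^{1/h})$ words of memory returns a $(2h,\,z+\lambda N)$-solution, at any time and for any $z$.*

*Proof.* If $h=1$ or $\varepsilon N<1$, store the window and solve the problem exactly. Otherwise use the algorithm above, whose memory we have already bounded.

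Let $r=r^*_{k,z}(W)$. Apply Lemma 4(2) to each optimal cluster, with $G=W'$ and $\delta=2r$. The resulting delegates form a set $X^*\subseteq Y$ of size at most $k$ with
$$U(X^*,2hr)\le z+k(3h-2)\varepsilon N.$$
By (3), the pair $(X^*,2hr)$ satisfies (4). Hence the algorithm finds $\rho\le2hr$.

Now consider the returned set $X$. Since $u_p(x)\ge\mathrm{dist}(p,x)$, every point of $W'$ farther than $\rho$ from $X$ is counted by $U(X,\rho)$. By (2), (3) and (4), at most $z+(3kh+3)\varepsilon N\le z+\lambda N$ points of $W$ are farther than $\rho$ from $X$. ∎

The enumerations of tests, committees and center sets take $N^{O(kh/\lambda)}$ time per operation.

### 3.3 Windows with Few Outliers

When $z\ll N$, a slack of $\lambda N$ is too large. We therefore place a filter in front of the hierarchy, so that only $O(z)$ points of the window reach it. The filter follows the scheme of attraction points, representatives and approximate weights of [9, 20]. The difference is that a point must be elected in order to attract other points.

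Assume that $d_{\min}$ and $d_{\max}$ are known and that $z\ge12kh/\lambda$. For smaller $z$, the memory of [20] is already polynomial in $kh/\lambda$, up to logarithmic factors. Put $M=2z$ and $\varepsilon=\lambda/(24kh)$, so that $\varepsilon M\ge1$. For $\beta\in(0,1]$, let
$$\Gamma=\{0\}\cup\{d_{\min}(1+\beta)^i:0\le i\le\lceil\log_{1+\beta}\Delta\rceil\}.$$

For each guess $\gamma\in\Gamma$, run a separate hierarchy under the following rules.

- An arriving point within $2h\gamma$ of an *open attractor* is *absorbed* by one such attractor. Otherwise the point is *free*. Only free points are passed to UPDATE.
- When the $i$-th free point ends a block, the delegates of that block become open attractors. They are closed after the $(i+M)$-th free point and deleted after the $(i+2M)$-th.
- Each attractor stores the last point it absorbed, called its *representative*.

Let $w(a)$ be the number of points of $W$ absorbed by the attractor $a$, and let $f$ be the number of free points in $W$. An exponential histogram [10] maintains a count over the window, with relative error $\xi$, in $O(\xi^{-1}\log N)$ words. After rescaling its output, we thus have estimates with
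$$\tilde w(a)\le w(a)\le(1+\lambda/4)\tilde w(a),\qquad \tilde f\le f\le(1+\lambda/4)\tilde f.$$

At query time, let $A$ be the set of stored attractors whose representatives lie in $W$. The guess $\gamma$ is *accepted* if some $X\subseteq A$ with $|X|\le k$ satisfies
$$\tilde f+\sum_{a\in A:\ \mathrm{dist}(a,X)>(4h+2)\gamma}\tilde w(a)\ \le\ (1+\lambda/4)z. \tag{5}$$
For the least accepted guess, the algorithm returns the representatives of $X$. If $X$ is empty, it returns the latest point.

**Lemma 5.** *If $\gamma\ge r^*_{k,z}(W)$, then at most $\lambda z/4$ free points of $W$ belong to optimal clusters.*

*Proof.* Let $\Phi$ consist of the first $\min\{f,M\}$ free points of $W$, and let $G$ be the union of the completed blocks contained in $\Phi$. The points of $\Phi$ are consecutive in the input of the hierarchy, so $|\Phi\setminus G|\le2\varepsilon M$.

If $G\ne\emptyset$, apply Lemma 4(2) to an optimal cluster $C$, with $\delta=2\gamma$. The delegate $x$ is open when each later point of $\Phi$ arrives. Those points are free, so none of them is within $2h\gamma$ of $x$. Hence $|C\cap G|\le(3h-2)\varepsilon M$.

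It follows that $\Phi$ contains at most $3kh\varepsilon M=\lambda z/4$ points of optimal clusters. Therefore $|\Phi|\le z+\lambda z/4<M$, which means that $\Phi$ contains all free points of $W$. ∎

**Theorem 2.** *Let $h\ge2$ and $z\ge12kh/\lambda$. At any time, the algorithm returns a $\bigl((8h+2)(1+\beta),\,(1+\lambda)z\bigr)$-solution. It uses $\tilde O\bigl((kh/\lambda)^6\,z^{1/h}\,(1+\log_{1+\beta}\Delta)\bigr)$ words.*

*Proof.* We first show that every $\gamma\ge r^*_{k,z}(W)$ is accepted. For each optimal cluster that contains an absorbed point, put one attractor that absorbed such a point into $X$, provided that one is in $A$. Two attractors that absorbed points of the same cluster are within $2h\gamma+2\gamma+2h\gamma$ of each other. Hence every window point absorbed by an attractor in the sum of (5) is an outlier. By Lemma 5, the left side of (5) is at most $z+\lambda z/4$. The least accepted guess is therefore at most $(1+\beta)r^*_{k,z}(W)$.

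Now let $\gamma$ be accepted with the set $X$. Then $f\le(1+\lambda/4)^2z<M$. An attractor is deleted only after at least $M$ free points have followed its last absorption. So every attractor that absorbed a point of $W$ is still stored, and it belongs to $A$.

Consider a point absorbed by an attractor within $(4h+2)\gamma$ of $X$. Its distance from a returned representative is at most $2h\gamma+(4h+2)\gamma+2h\gamma=(8h+2)\gamma$. By (5), the other points of $W$ number at most $(1+\lambda/4)^2z\le(1+\lambda)z$.

Each guess stores a hierarchy and $O(b/\varepsilon^2)$ attractors with their histograms. This takes $\tilde O(\varepsilon^{-5}b)=\tilde O(\varepsilon^{-6}z^{1/h})$ words. ∎

### 3.4 Lower Bound

As in [4, 13, 18], the adversary turns the points that the algorithm examines most, together with their neighbors, into outliers. For streams, this can be done starting from one fixed ultrametric. We will reuse the construction in Section 4.

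Consider a deterministic algorithm that holds at most $s$ points. Let $h,b\ge1$ be integers, and let $P$ be a run of $n$ consecutive stream points, where $b^h$ divides $n$. For $0\le j\le h$, cut $P$ into consecutive *$j$-segments* of $b^j$ points. Let $P$ itself be the only $(h+1)$-segment. Define the ultrametric
$$d_0(x,y)=2\min\{j:\ x\text{ and }y\text{ lie in the same $j$-segment}\}.$$

Run the algorithm on $P$ with distances $d_0$. Other points may precede $P$, with their distances answered in any fixed way. For $1\le j\le h$, say that $x\in P$ *survives level $j$* if it is held after the last point of its $j$-segment has been processed. In that case, *mark* the whole $(j-1)$-segment of $x$. Each $j$-segment has at most $s$ points that survive level $j$, so
$$\text{at most } hsn/b \text{ points are marked.} \tag{6}$$

Let $I$ be any nonempty set of unmarked points. Add a point $o$ to the complete graph $(P,d_0)$, join it to each point of $I$ by an edge of length $1$, and let $d_1$ be the shortest path metric. With $g(x)=1+d_0(x,I)$, we have
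$$d_1(x,o)=g(x),\qquad d_1(x,y)=\min\{d_0(x,y),\,g(x)+g(y)\}\qquad(x,y\in P).$$
All these distances are at most $2h+3$.

**Lemma 6.** *If $x$ survives level $j$, then $d_0(x,I)\ge2j$. Moreover, $d_1$ agrees with $d_0$ on every pair of points of $P$ that are in memory at the same time.*

*Proof.* The first claim holds because the $(j-1)$-segment of $x$ contains no point of $I$. For the second, suppose that $x$ is held when $y$ arrives, and write $d_0(x,y)=2j+2$ with $0\le j\le h$. If $j=0$, then $g(x)+g(y)\ge2$. If $j\ge1$, then $y$ arrives after the $j$-segment of $x$ has ended. So $x$ survives level $j$, and $g(x)+g(y)\ge(2j+1)+1$. ∎

**Theorem 3.** *Let $h\ge1$ and $c<2h+2$. Suppose that a deterministic algorithm holds at most $s$ points and always returns a $(c,z')$-solution.*

1. *If $y=\min\{z,N-z'\}\ge16k$, then $s>\dfrac{y}{8hN}\Bigl\lfloor\bigl(\tfrac{y}{8k}\bigr)^{1/h}\Bigr\rfloor$.*
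2. *If $k\ge2$, $z\ge16k$, $z'\le2z$ and $N\ge3z$, then $s>\dfrac{1}{24h}\Bigl\lfloor\bigl(\tfrac{z}{8k}\bigr)^{1/h}\Bigr\rfloor$.*

*Proof.* For Part 1, put $b=\lfloor(y/(8k))^{1/h}\rfloor$ and suppose that $s\le yb/(8hN)$. Let $n$ be the largest multiple of $b^h$ not exceeding $N-(s+k+1)$. The stream consists of $N-n$ *decoys*, followed by $P$. Every distance between a decoy and another point is answered as $2h+3$. Let $X$ be the output.

Let $I$ be the set of unmarked points whose $h$-segments contain no point of $X$. Each of $s$, $k+1$ and $kb^h$ is at most $y/8$. By (6), the number of window points outside $I$ is less than
$$(s+k+1+b^h)+hsn/b+kb^h\le5y/8.$$
Thus fewer than $z$ points lie outside $I$, and $|I|>N-y\ge z'$.

Some decoy is neither held when $P$ begins nor contained in $X$. Let this decoy be $o$. Use $d_1$ on $P\cup\{o\}$, and keep every other decoy at distance $2h+3$ from all other points. This is a metric. By Lemma 6 and the choice of $o$, it agrees with every answer given, so the algorithm outputs $X$ on it.

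The center $o$ shows that $r^*_{k,z}(W)\le1$. However, a point $x\in X\cap P$ has $d_0(x,I)=2h+2$, and hence $d_1(x,I)=2h+2$. The decoys in $X$ are even farther from $I$. So more than $z'$ points are at distance at least $2h+2>c$ from $X$, a contradiction.

For Part 2, start the stream with $N-3z$ copies of one point at distance $2h+3$ from all other points. Continue with the above construction for length $3z$ and $y=z$. A second center covers the copies, and the rest of the argument is unchanged. ∎

Taking $h=\lfloor c/2\rfloor$ in Theorems 1 and 3 gives the exact trade-off.

**Corollary 1.** *Fix $k\ge1$, $c\ge2$, and $\zeta,\lambda>0$ with $\zeta+\lambda<1$. Let $z=\lfloor\zeta N\rfloor$. To maintain a $(c,z+\lambda N)$-solution deterministically, memory $\Omega(N^{1/\lfloor c/2\rfloor})$ is necessary and memory $\tilde O(N^{1/\lfloor c/2\rfloor})$ is sufficient.*

Likewise, Theorems 2 and 3(2) show that for fixed $k\ge2$, fixed $\lambda$ and large fixed $c$, the memory needed for a $(c,(1+\lambda)z)$-solution is $z^{\Theta(1/c)}$ for every $N\ge3z$, up to factors polylogarithmic in $N$ and $\Delta$.

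## 4 Effective Diameter Estimation

### 4.1 Computation of the Estimate from the Summary

We use the summary of Subsection 3.2 with $k=1$, so that $\varepsilon=\lambda/(9h)$. Call $(p,p')\in W'\times W'$ a *forward pair* if the panel of $p$ precedes the panel of $p'$. For such a pair, let $B$ be the block of $p$ and define
$$e(p,p')=\min_{x\in K(B)}\bigl(v_p^{h-1}(x)+u_{p'}(x)\bigr).$$
By the triangle inequality, $e(p,p')\ge\mathrm{dist}(p,p')$.

Let $Q(d)$ be the number of ordered pairs of $W$ within distance $d$, and let $R(d)$ be the number of forward pairs with $e(p,p')\le d$.

**Lemma 7.** *For every $d\ge0$,*
$$2R(d)\le Q(d)\le2R\bigl((4h-3)d\bigr)+(6h-1)\varepsilon N^2.$$

*Proof.* Each pair counted by $R(d)$ is counted by $Q(d)$ in both orders. This gives the first inequality.

By (2), at most $4\varepsilon N^2$ ordered pairs have a point outside $W'$. At most $\varepsilon N^2$ ordered pairs lie within one panel. So at least $(Q(d)-5\varepsilon N^2)/2$ forward pairs are within distance $d$.

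Fix $p'\in W'$. Let $G$ be the union of the earlier panels of $W'$, and let $C$ be the set of points of $G$ within $d$ of $p'$. This set has diameter at most $2d$. By Lemma 4(1), for all but $3(h-1)\varepsilon N$ points $p\in C$, the block of $p$ has a delegate $x$ with
$$v_p^{h-1}(x)=\mathrm{dist}(p,x)\le2(h-1)d.$$
This block ends before $p'$ arrives, so $u_{p'}(x)=\mathrm{dist}(p',x)\le(2h-1)d$. Hence $e(p,p')\le(4h-3)d$. Summing over $p'$ gives
$$R\bigl((4h-3)d\bigr)\ge\tfrac12\bigl(Q(d)-5\varepsilon N^2\bigr)-3(h-1)\varepsilon N^2,$$
which is the second inequality. ∎

**Theorem 4.** *For all $h\ge1$ and $\lambda\in(0,1)$, a deterministic sliding window algorithm with $\tilde O((h/\lambda)^7N^{1/h})$ words of memory returns a $(4h-3,\lambda)$-estimate of $\Delta_W^\alpha$, at any time and for any $\alpha\in(\lambda,1)$.*

*Proof.* If $h=1$ or $\varepsilon N<1$, store the window. Otherwise, consider a block $B\subseteq W'$ and a later panel $F\subseteq W'$. Compute the fraction of pairs $(v,u)\in\Sigma(B)\times\Sigma(F)$ such that
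$$\min_{x\in K(B)}\bigl(v(x)+u(x)\bigr)\le d.$$
Multiply it by $|B||F|$, and let $\tilde R(d)$ be the sum over all such $B$ and $F$.

For fixed $u$, the negation of the displayed condition is the test "$v(x)>d-u(x)$ for all $x\in K(B)$". For fixed $v$, it is a test on $u$, once the coordinates with $v(x)=\infty$ are dropped. Replacing the ballots of $B$ by their sample, and then those of $F$ by theirs, thus changes the fraction by at most $2\varepsilon$. There are at most $N^2/2$ forward pairs, so $|\tilde R(d)-R(d)|\le\varepsilon N^2$.

Return the least $\hat d\ge0$ such that
$$2\tilde R(\hat d)\ge\bigl(\alpha-(6h+1)\varepsilon\bigr)N^2.$$
By the second inequality of Lemma 7, the value $(4h-3)\Delta_W^\alpha$ satisfies this condition. Hence $\hat d\le(4h-3)\Delta_W^\alpha$. By the first inequality,
$$Q(\hat d)\ge2\tilde R(\hat d)-2\varepsilon N^2\ge\bigl(\alpha-(6h+3)\varepsilon\bigr)N^2\ge(\alpha-\lambda)N^2.$$
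Hence $\hat d\ge\Delta_W^{\alpha-\lambda}$. ∎

### 4.2 Lower Bound

The algorithm above pays once for the distance from $p$ to a delegate, and once for the distance from that delegate to $p'$. The next theorem shows that both costs are unavoidable. For every $\alpha\in(0,1)$, its condition holds for all sufficiently small $\lambda$.

**Theorem 5.** *Let $0\le\lambda<\alpha<1$ satisfy $\sqrt{\alpha-\lambda}+\sqrt{1-\alpha}>1$. There is a $\theta=\theta(\alpha,\lambda)>0$ such that the following holds for all $h\ge1$, $c<4h+1$ and $N\ge1/\theta$. Any deterministic algorithm that always returns a $(c,\lambda)$-estimate of $\Delta_W^\alpha$ must hold more than $(\theta/h)\lfloor(\theta N)^{1/h}\rfloor$ points.*

*Proof.* Choose $\varphi$ with $1-\sqrt{\alpha-\lambda}<\varphi<\sqrt{1-\alpha}$. Then choose $\theta\in(0,\varphi)$ such that
$$(1-\varphi)^2+5\theta<\alpha-\lambda\qquad\text{and}\qquad\varphi^2+2\theta\le1-\alpha.$$
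Put $b=\lfloor(\theta N)^{1/h}\rfloor$, and suppose that the algorithm holds at most $s\le\theta b/h$ points. Let $n$ be the largest multiple of $b^h$ not exceeding $\varphi N$, so that $n>(\varphi-\theta)N$.

Apply the construction of Subsection 3.4, with $I$ the set of all unmarked points. By (6), at most $\theta n$ points are marked. The stream consists of $P$ followed by $N-n$ copies of $o$. We exhibit two metrics on which the algorithm behaves identically.

The first metric is $d_1$. By Lemma 6, the algorithm processes $P$ under $d_1$ exactly as under $d_0$. A pair at distance greater than $1$ either lies in $P\times P$, or consists of a marked point and a copy of $o$. There are at most $(\varphi^2+2\theta)N^2\le(1-\alpha)N^2$ such ordered pairs. So $\Delta_W^\alpha\le1$, and the output is at most $c$.

For the second metric, form a graph on $P\cup\{o\}$. Its edges are the pairs that are in memory at the same time during this run, with their $d_1$-lengths. Let $d_2$ be its shortest path distance, truncated at $4h+1$. Since $d_1$ is a metric bounded by $2h+3\le4h+1$, we have $d_2\ge d_1$, with equality on every edge. Hence $d_2$ is a metric on which the algorithm returns the same output.

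Let $p\in I$, and let $p'$ be either $o$ or a point in a later $h$-segment. We claim that $d_2(p,p')=4h+1$. Any path from $p$ to $p'$ traverses an edge from a point $x$ to a point $y$, where $x$ lies in the $h$-segment of $p$ or an earlier one, and $y$ is $o$ or lies in a later one. The point $x$ then survives level $h$. By Lemma 6, $d_0(p,x)\ge2h$ and $g(x)\ge2h+1$. The formulas for $d_1$ now give
$$d_1(p,x)\ge2h\qquad\text{and}\qquad d_1(x,y)\ge2h+1.$$
The path therefore has length at least $4h+1$, which proves the claim.

So a pair with $d_2<4h+1$ consists of two copies of $o$, or lies within one $h$-segment, or contains a marked point. The number of such ordered pairs is at most
$$\bigl((1-\varphi+\theta)^2+\theta+2\theta\bigr)N^2\le\bigl((1-\varphi)^2+5\theta\bigr)N^2<(\alpha-\lambda)N^2.$$
Under $d_2$ we thus have $\Delta_W^{\alpha-\lambda}=4h+1>c$, so the output is not a valid estimate. ∎

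**Corollary 2.** *Fix $c\ge1$, and fix $\alpha$ and $\lambda>0$ as in Theorem 5. To maintain a $(c,\lambda)$-estimate of $\Delta_W^\alpha$ deterministically, memory $\Omega(N^{1/\lfloor(c+3)/4\rfloor})$ is necessary and memory $\tilde O(N^{1/\lfloor(c+3)/4\rfloor})$ is sufficient.*

Theorems 1, 3, 4 and 5 allow $h$ to grow with $N$. The choice $h=\lceil\log N/\log\log N\rceil$ gives polylogarithmic memory. Conversely, the lower bounds exceed every polylogarithm when $h=o(\log N/\log\log N)$. This proves the last row of the table in Subsection 1.2.

Finally, [20] asks whether the exponential dependence on the doubling dimension $D$ can be reduced. For $h=1$, both metrics above have aspect ratio at most $5$, effective diameter at least one fifth of the diameter, and $D\le\log_2N$. On such inputs, no deterministic algorithm in our model computes $(c,\lambda)$-estimates with $c<5$ in memory $2^{o(D)}\,\mathrm{polylog}\,N$.

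## 5 Conclusions

We have determined, up to polylogarithmic factors, the deterministic memory needed for every constant approximation ratio, both for $k$-center with a constant fraction of outliers and for the effective diameter. The optimal exponents are step functions of the ratio, and one summary attains both.

Two questions remain open. When $z\ll N$, our bounds place the exponent of $z$ between roughly $2/c$ and $8/c$, and we do not know its exact value. It would also be useful to attain the optimal trade-offs with update time polynomial in $k$ and $1/\lambda$, and with memory nearly linear in $k$.
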